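# Scale-free Solutions of Nonlinear Feasibility Problems under Hoffman's Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Fletcher and Leyffer treat a system of inequalities by minimizing the total violation of some constraints subject to the others. The answer generally depends on how the constraints are scaled. We ask whether the partition can be chosen so that it does not, because one point minimizes every violated constraint at once. We prove that such a *scale-free* point exists for every continuously differentiable system, convex or not, whose consistent relaxations satisfy Hoffman's error bound with a common constant. This covers all linear systems, and all systems in $n$ variables in which any $n$ violated constraints can be reduced together at a uniform rate. Here $n$ cannot be replaced by $n-1$. For an infeasible smooth convex system in which any $n$ constraints are strictly consistent, the convex hull of the outcomes under all scalings is a polytope with scale-free vertices. These results allow any constraint to be relaxed. If two simple bounds must be kept, deciding existence is NP-complete for linear systems.

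## 1 Introduction

We are concerned with a system of inequalities

$$c_i(x)\le 0,\qquad i=1,2,\dots,m,\qquad x\in\mathbb R^n, \tag{1.1}$$

that may have no solution. Throughout, the $c_i$ are continuously differentiable, with gradients $a_i$. We write $c_i^+=\max(c_i,0)$, and denote the violated and active sets by

$$V(x)=\{i\mid c_i(x)>0\},\qquad A(x)=\{i\mid c_i(x)=0\}.$$

The argument $x$ is dropped when it is clear, and unmarked norms are Euclidean.

When (1.1) cannot be solved, it is usual to return a minimizer of some norm of $c^+(x)$. This compares violations that may be measured in unrelated units. Fletcher and Leyffer [8] instead select a set $J$ of constraints to be relaxed, and consider

$$\mathrm{NFP}(J):\qquad \text{minimize}\ \sum_{i\in J}c_i^+(x)\quad\text{subject to}\quad c_j(x)\le0,\ \ j\notin J.$$

Their filter algorithm adjusts $J$ as it goes, and seeks a point $x$ that is a Kuhn-Tucker (KT) point of $\mathrm{NFP}(V(x))$. The units still matter within $J$. If each $c_i$ is multiplied by $w_i>0$, the KT conditions take the form

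$$\sum_{i\in V}w_ia_i+\sum_{j\in A}\lambda_ja_j=0,\qquad \lambda\ge0. \tag{1.2}$$

We call $x$ *terminal* if (1.2) can be satisfied for some $w>0$, and *scale-free* if it can be satisfied for every $w>0$. Finitely generated cones are closed, so $x$ is scale-free if and only if

$$-a_i(x)\in\operatorname{cone}\{a_j(x)\mid j\in A(x)\}\qquad\text{for every }i\in V(x). \tag{1.3}$$

Feasible points are scale-free trivially. Our question is whether an infeasible system must have a scale-free point.

The question is suggested by the HIMMELBD example in [8]. There the local minimizer of the residual near the origin moves when the norm is changed, whereas the two NFP solutions are unaffected by scaling. The reason is that $J$ has only one member, which cannot be arranged in general. Nor is it enough to retain a maximal consistent subsystem. Consider

$$x_1\ge0,\quad x_2\ge0,\quad x_1+x_2\ge1,\quad 2x_1+x_2\le0,\quad x_1+2x_2\le0.$$

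The first three constraints form such a subsystem. If the last two are relaxed, the solution is $(0,1)$ or $(1,0)$ according to which has the larger weight. On the other hand, the origin is scale-free.

Our main result is that a scale-free point exists whenever the system obeys the error bound that Hoffman [11] proved for linear inequalities. With $F(t)=\{x\mid c(x)\le t\}$, this is the condition that, for some $\sigma>0$,

$$\sigma\operatorname{dist}(x,F(t))\le\|(c(x)-t)^+\|_\infty\quad\text{for all }x\text{ and all }t\ge0\text{ with }F(t)\ne\emptyset. \tag{1.4}$$

No convexity or curvature bound is needed. Even so, the point is a *global* minimizer of each violated constraint subject to the satisfied ones. It is obtained by taking the lexicographically *worst* of the Pareto optimal violation vectors.

Later work on infeasibility, such as that of Byrd, Curtis and Nocedal [4], Burke, Curtis and Wang [3] and Dai and Zhang [6], fixes a measure of violation in advance. Goberna, Hiriart-Urruty and López [10] study the minimizers of three standard norms for linear systems, and Chinneck [5] surveys maximal consistent subsystems. We have not found the present question in the literature, but two special cases have close relatives.

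For linear systems in general position, scale-free points correspond under Gale duality to flips of a regular triangulation. That at least $n+1$ exist is then a form of a result of Gelfand, Kapranov and Zelevinsky [9]; see also [7]. Existence for linear systems also has a short pivoting proof, given in Section 5, so the substance of our main theorem is the nonlinear case. Second, Lehel and Tóth [12] consider $n+1$ compact convex sets with no common point, any $n$ of which meet. They show that the closed convex hull of the hollow enclosed by the sets is a simplex. Our Theorem 3 is a version for any number of constraints, in which the new feature is that many violations are minimized simultaneously.

Section 2 expresses (1.4) as a condition on the gradients, and Section 3 proves the main theorem. Section 4 gives a local version, treats convex systems, and counts the scale-free points of linear systems. Section 5 considers computation and constraints that may not be relaxed.

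## 2 A Gap Condition

For a non-empty set $S$ of constraints, let

$$\delta_S(x)=\operatorname{dist}\big(0,\operatorname{conv}\{a_i(x)\mid i\in S\}\big).$$

This is continuous in $x$. When it is positive, there is a unit vector $s$ with $a_i^Ts\le-\delta_S$ for all $i\in S$.

A minimal set $S$ with $\delta_S(x)=0$ is called a *circuit* at $x$. Circuits are the supports of the extreme rays of the cone $\{y\ge0\mid\sum y_ia_i=0\}$, and we use three standard consequences. Every proper subset of a circuit has linearly independent gradients. Every index in the support of a non-negative relation $\sum y_ia_i=0$ lies in a circuit within that support. If a circuit has $n+1$ members, the origin is interior to the convex hull of its gradients.

We begin by putting (1.2) into a convenient form.

**Lemma 1** *If $x$ is terminal, then $w>0$ and $\lambda$ can be chosen in (1.2) so that $T=\{j\mid\lambda_j>0\}$ has the following properties. The vectors $a_j$, $j\in T$, are linearly independent. If $i\in V$ and $a_i$ lies in their span, then $-a_i$ lies in their cone.*

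**Proof** Choose $w$ and $\lambda$ to minimize $|T|$. If the vectors were dependent, adding a multiple of the dependence to (1.2) would reduce $|T|$. Now let $i\in V$ and $a_i=\sum_{j\in T}\mu_ja_j$, and suppose that some $\mu_j>0$. Add $\theta(a_i-\sum\mu_ja_j)$ to (1.2), where $\theta=\min\{\lambda_j/\mu_j\mid\mu_j>0\}$. This increases $w_i$, keeps $\lambda\ge0$ and reduces $|T|$, which is a contradiction. *q.e.d.*

For the main theorem we require the following.

**Standard Assumptions**

1. The functions $c_i$ are continuously differentiable on $\mathbb R^n$.
2. (Gap condition) There exists $\sigma>0$ such that, for every $x$ and every non-empty $S\subset V(x)$, either $\delta_S(x)=0$ or $\delta_S(x)\ge\sigma$.

The gap condition involves only violated constraints, so equations written as pairs of opposite inequalities are not excluded. It makes positive dependence persist locally, and in this respect is a strong relative of the constant positive linear dependence condition of Qi and Wei [15]. There are two simple cases in which it holds.

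**Lemma 2** *The gap condition holds*

*(i) for every linear system;*

*(ii) whenever there exists $\sigma>0$ such that $\delta_S(x)\ge\sigma$ for all $x$ and all $S\subset V(x)$ with $1\le|S|\le n$.*

**Proof** In (i) the $\delta_S$ take finitely many values. In (ii), let $S\subset V(x)$ and $\delta_S(x)>0$. The point of the convex hull nearest the origin lies in a supporting hyperplane. By Carathéodory's theorem in that hyperplane, it is a convex combination of at most $n$ of the gradients. Its norm is therefore at least $\sigma$. *q.e.d.*

Case (ii) includes the nonconvex systems $c_i(x)=g_i^Tx+r_i(x)$ in which any $n$ of the $g_i$ are independent and $\sup\|\nabla r_i\|$ is sufficiently small.

It also includes convex systems in which each set $\{c_i\le0\}$ is bounded and any $n$ or fewer constraints are *strictly consistent*, meaning that they are all negative at some point. To see this, let $c_i(z)\le-\eta<0$ for $i\in S$, and let $R$ bound the diameters of the sets. If $x$ violates all of $S$, convexity shows that each $c_i$, $i\in S$, has slope at least $\eta/R$ at $x$ in the direction of $x-z$. Hence

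$$\delta_S(x)\ge\eta/R. \tag{2.1}$$

We next show that violated constraints with positively dependent gradients cannot all be reduced, first locally and then globally.

**Lemma 3** *Let the standard assumptions hold, and let $S\subset V(p)$ with $\delta_S(p)=0$. Then no $z$ sufficiently close to $p$ has $c_i(z)<c_i(p)$ for all $i\in S$.*

**Proof** We may take $S$ to be a circuit at $p$. Fix $k\in S$. Near $p$ the gradients indexed by $S\setminus\{k\}$ are independent, and $\delta_S=0$ by continuity and the gap condition. Hence, near $p$, the vector $a_k$ is a non-positive combination of the others.

By the inverse function theorem, the functions $c_j$, $j\in S\setminus\{k\}$, can be completed to a $C^1$ coordinate system on a box about $p$. On this box $c_k$ is independent of the added coordinates and is non-increasing in each $c_j$. So reducing all the $c_j$ cannot reduce $c_k$. (If $S=\{k\}$, then $c_k$ is locally constant.) *q.e.d.*

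The global step uses the pseudo-gradient construction of Palais [13]. Deformations serve a similar purpose in nonlinear Chebyshev approximation under the Haar condition; see Braess [2].

**Lemma 4** *Let the standard assumptions hold, let $S$ be a non-empty set of constraints, and let $t\ge0$. Put $\phi(x)=\max_{i\in S}(c_i(x)-t_i)$, and let $I(x)$ be the set of indices attaining the maximum. Define*

$$Z=\{x\mid\phi(x)\le0\ \text{ or }\ \delta_{I(x)}(x)=0\}.$$

*Then every point of $Z$ is a global minimizer of $\phi^+$, and $\sigma\operatorname{dist}(x,Z)\le\phi^+(x)$ for all $x$.*

**Proof** Where $\phi>0$ we have $I(x)\subset V(x)$. Hence, by Lemma 3, every point of $Z$ is a local minimizer of $\phi^+$.

Fix $0<\sigma'<\sigma$ and let $\Omega=\mathbb R^n\setminus Z$. For $x\in\Omega$ there is a unit vector $s_x$ with $a_i(x)^Ts_x\le-\sigma$ for $i\in I(x)$. For $y$ near $x$ we have $\phi(y)>0$, $I(y)\subset I(x)$ and $a_i(y)^Ts_x\le-\sigma'$ for $i\in I(y)$. So $\Omega$ is open, and a partition of unity gives a smooth field $s$ on $\Omega$ with

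$$\|s(y)\|\le1,\qquad a_i(y)^Ts(y)\le-\sigma',\quad i\in I(y).$$

Along a trajectory of $s$, the function $\phi$ decreases at rate at least $\sigma'$. The maximal trajectory from $x$ therefore lasts for a time at most $\phi(x)/\sigma'$, and converges to a point $\pi(x)\in Z$. Set $\pi(x)=x$ on $Z$. Then

$$\phi^+(\pi(x))\le\phi^+(x),\qquad\sigma'\|\pi(x)-x\|\le\phi^+(x). \tag{2.2}$$

We show that $\pi$ is continuous. Let $p=\pi(x)$, and take any $\epsilon>0$ so small that $\phi^+\ge\phi^+(p)$ within distance $2\epsilon$ of $p$. Consider the open set

$$N=\{y\mid\|y-p\|<\epsilon,\ \ \phi^+(y)<\phi^+(p)+\sigma'\epsilon\}.$$

A trajectory from $N$ cannot reach distance $2\epsilon$ from $p$, since on the way $\phi^+$ would fall by at least $\sigma'\epsilon$. So $\|\pi(y)-p\|\le2\epsilon$ on $N$. Either $x=p\in N$, or the trajectory from $x$ enters $N$, in which case so do the trajectories from all nearby points. As $\pi$ is constant along trajectories, it is continuous at $x$.

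It follows that $Z=\pi(\mathbb R^n)$ is connected, so $\phi^+(Z)$ is an interval. But a function on $\mathbb R^n$ has only countably many local minimum values, because each is its minimum over a ball with rational centre and radius. So $\phi^+$ is constant on $Z$, and by (2.2) this constant is its global minimum. Letting $\sigma'\to\sigma$ in (2.2) gives the distance bound. *q.e.d.*

**Corollary** *(a) Under the standard assumptions, if $S\subset V(x)$ and $\delta_S(x)=0$, then no $z\in\mathbb R^n$ has $c_i(z)<c_i(x)$ for all $i\in S$.*

*(b) For continuously differentiable systems, the gap condition is equivalent to (1.4), with the same $\sigma$.*

**Proof** For (a), put $\eta=\min_{i\in S}c_i(x)$ and $t_i=c_i(x)-\eta$ for $i\in S$. Then $x\in Z$, so $x$ minimizes $\phi^+$ with value $\eta>0$. A point $z$ as described would give a smaller value.

For (b), assume the gap condition and let $S$ consist of all the constraints. If $F(t)\ne\emptyset$, Lemma 4 gives $Z=F(t)$, and (1.4) follows.

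Conversely, assume (1.4), and let $S\subset V(x)$ with $\delta_S(x)>0$. Some $z$ has $c_i(z)<c_i(x)$ for all $i\in S$. Put $t_i=c_i(x)-\eta$ for $i\in S$, and $t_i=\max(c_i^+(x),c_i^+(z))$ otherwise. For small $\eta>0$ we have $t\ge0$ and $z\in F(t)$. So there is $y\in F(t)$ with $\|y-x\|\le\eta/\sigma$. Any convex combination $g$ of the $a_i(x)$, $i\in S$, then satisfies $g^T(y-x)\le-\eta+o(\eta)$. Letting $\eta\to0$ gives $\|g\|\ge\sigma$. *q.e.d.*

Part (b) is related to the slope criteria for error bounds of Azé and Corvellec [1]. For linear systems it corresponds to a known formula for Hoffman's constant; see Peña, Vera and Zuluaga [14].

## 3 A Global Existence Proof

We first need a form of the Corollary that admits active constraints and survives small changes in $x$.

**Lemma 5** *Let the standard assumptions hold, and let $S\subset V(x)\cup A(x)$ and $k\in S\cap V(x)$. Suppose that the vectors $a_j(x)$, $j\in S\setminus\{k\}$, are linearly independent, and that $\delta_S(x)<\sigma$. Then every $z$ with $c_j(z)\le c_j(x)$ for all $j\in S\setminus\{k\}$ satisfies $c_k(z)\ge c_k(x)$.*

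**Proof** Suppose that $c_k(z)<c_k(x)$. Choose $v$ with $a_j(x)^Tv=1$ for $j\in S\setminus\{k\}$, and let $y=x+\tau v$ with $\tau>0$ small. Then $S\subset V(y)$, and $c_j(z)<c_j(y)$ for all $j\in S$. Also $\delta_S(y)<\sigma$, so $\delta_S(y)=0$. This contradicts part (a) of the Corollary. *q.e.d.*

Call $x$ *efficient* if $c^+(z)\le c^+(x)$ implies $c^+(z)=c^+(x)$. Let $P$ be the set of vectors $c^+(x)$ with $x$ efficient. We now identify the efficient points and show that $P$ is compact.

**Lemma 6** *Under the standard assumptions, a point is terminal if and only if it is efficient.*

**Proof** Let $x$ be terminal and $c^+(z)\le c^+(x)$. By (1.2), each $k\in V$ lies in a circuit contained in $V\cup A$. Lemma 5 gives $c_k(z)\ge c_k(x)$. Hence $x$ is efficient.

Now let $x$ not be terminal, and put $t=c^+(x)$. By Tucker's theorem of the alternative, there is $d$ with $a_j^Td\le0$ for all $j\in V\cup A$ and $a_k^Td<0$ for some $k\in V$. Then $c(x+\tau d)\le t+o(\tau)$ as $\tau\downarrow0$. By (1.4) there is $z\in F(t)$ within $o(\tau)$ of $x+\tau d$. For small $\tau$ it satisfies $c_k(z)=t_k+\tau a_k^Td+o(\tau)<t_k$. So $x$ is not efficient. *q.e.d.*

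**Lemma 7** *Let the standard assumptions hold. Fix any $x^\circ$, and let $D$ be the closed ball about $x^\circ$ of radius $\|c^+(x^\circ)\|_\infty/\sigma$. Then $P$ is a compact subset of $c^+(D)$, and for every $y$ there is an efficient $z$ with $c^+(z)\le c^+(y)$.*

**Proof** By (1.4), every non-empty $F(t)$ with $t\ge0$ meets $D$. If $t\in P$, every point of $F(t)$ has $c^+=t$, so $P\subset c^+(D)$.

Given $y$, let $z$ minimize $\sum c_i^+$ over $F(c^+(y))\cap D$. If some $z'$ had $c^+(z')\le c^+(z)$ without equality, a point of $F(c^+(z'))\cap D$ would give a smaller sum. So $z$ is efficient.

It remains to show that a limit $x$ of efficient points $x^{(l)}$ is efficient. Let $c^+(z)\le c^+(x)$. By (1.4) there are points $z^{(l)}\in F(c^+(x^{(l)}))$ converging to $z$. Efficiency gives $c^+(z^{(l)})=c^+(x^{(l)})$, and in the limit $c^+(z)=c^+(x)$. *q.e.d.*

These lemmas lead to the main result.

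**Theorem 1** *Let the $c_i$ be continuously differentiable and satisfy (1.4), or equivalently the gap condition. Then the following hold.*

*(A) For any ordering of the constraints, $P$ has a lexicographically largest element $t$, and every $x$ with $c^+(x)=t$ is scale-free.*

*(B) Every $x^\circ$ is within distance $\|c^+(x^\circ)\|_\infty/\sigma$ of a scale-free point.*

*(C) If $x$ is scale-free, then for every $i\in V(x)$ it is a global minimizer of $c_i$ over $\{z\mid c_j(z)\le0,\ j\notin V(x)\}$.*

**Proof** By Lemma 7, $P$ is non-empty and compact, so $t$ exists. Let $c^+(x)=t$. Then $x$ is efficient, and so terminal by Lemma 6. Take $T$ from Lemma 1, and suppose that $x$ is not scale-free. Then some $k\in V$ has $a_k$ outside the span of the $a_j$, $j\in T$. Let $k$ be the first such index.

By (1.2) there is a circuit $S$ at $x$ with $k\in S\subset V\cup T$. The gradients indexed by $T\cup\{k\}$ are independent, so there are points $y$ arbitrarily close to $x$ with

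$$c_j(y)=0,\quad j\in T,\qquad c_k(y)>t_k.$$

Take $y$ so close that $V(x)\subset V(y)$, that $\delta_S(y)<\sigma$, and that the vectors $a_j(y)$, $j\in S\setminus\{k\}$, are independent. By Lemma 7 there is an efficient $z$ with $c^+(z)\le c^+(y)$. Lemma 5, applied at $y$ to the set $S$, gives

$$c_k(z)\ge c_k(y)>t_k. \tag{3.1}$$

Now consider an index $i<k$. If $i\notin V(x)$, then $c_i^+(z)\ge0=t_i$. If $i\in V(x)$, then $\delta_{T\cup\{i\}}(x)=0$ by Lemma 1 and the choice of $k$. Also $c_j(z)\le0=c_j(x)$ for $j\in T$. So Lemma 5, applied at $x$ to $T\cup\{i\}$, gives $c_i(z)\ge t_i$. Together with (3.1), this makes $c^+(z)\in P$ lexicographically larger than $t$. This contradiction proves (A).

Part (B) follows because $t\in c^+(D)$. For (C), condition (1.3) places each $i\in V$ in a circuit contained in $A\cup\{i\}$, and Lemma 5 applies. *q.e.d.*

By (C), a scale-free point solves $\mathrm{NFP}(V(x))$ globally when the sum is replaced by any non-decreasing function of the violations. By (A), the largest violation of a given constraint over all terminal points is attained at a scale-free point. Lemma 6 also shows that, for these systems, a single infeasible terminal point proves that (1.1) has no solution.

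The number $n$ in Lemma 2(ii) is critical. With $n+1$ in its place, Carathéodory's theorem shows that no $\delta_S$ with $S\subset V(x)$ vanishes, and Lemma 4 gives a feasible point. With $n-1$, existence can fail.

**Example** Let $n\ge2$, and let $p_0,\dots,p_n$ be the vertices of a regular simplex of edge $\sqrt2$. Take

$$c_i(x)=\|x-p_i\|^2-r^2,\qquad 1-\frac1{n-1}<r^2<1-\frac1n.$$

The smallest ball containing $k$ vertices has squared radius $1-1/k$. So any $n-1$ constraints are strictly consistent, and (2.1) applies to them. No $n$ constraints are consistent, so every $x$ violates at least two, say $i$ and $k$. Condition (1.3) for $i$ says that

$$x=\Big(p_i+\sum_{j\in A}\lambda_jp_j\Big)\Big/\Big(1+\sum_{j\in A}\lambda_j\Big),\qquad\lambda\ge0.$$

Thus the $i$th barycentric coordinate of $x$ is positive and the $k$th is zero. Condition (1.3) for $k$ says the reverse. Hence there is no scale-free point.

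## 4 The Location and Number of Scale-free Points

In this section the gap condition is not assumed. Let $E$ be the set of points $x$ at which $V(x)\cup A(x)$ contains a circuit. It is closed and contains every infeasible terminal point. We call $x\in E$ *regular* if every circuit in $V(x)\cup A(x)$ has $n+1$ members.

**Lemma 8** *A regular point $x\in E$ is terminal. If it is not scale-free, there is a set $T\subset A(x)$ with $|T|\le n-1$ such that $E$ contains every $z$ near $x$ with $c_j(z)\ge0$ for all $j\in T$.*

**Proof** The gradients of a circuit with $n+1$ members generate $\mathbb R^n$ as a cone. Expressing $-\sum_{i\in V}a_i$ in terms of them gives (1.2). Take $T$ from Lemma 1. If $x$ is not scale-free, then $V\ne\emptyset$ and $|T|<n$. By (1.2), $V\cup T$ contains a circuit. The origin is interior to the convex hull of its gradients, and remains so near $x$. The members of this circuit are violated or active at the points $z$ described. *q.e.d.*

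This gives a local existence theorem that needs no uniform constant.

**Theorem 2** *Every bounded connected component of $E$ that consists of regular points contains a scale-free point.*

**Proof** The component is compact. We may assume that some $c_k$ is positive somewhere on it, since otherwise its points are feasible. Let $x$ maximize $c_k$ over the component. If $x$ is not scale-free, take $T$ from Lemma 8. The set $T\cup\{k\}$ has at most $n$ members, so it contains no circuit. Hence there is $d$ with $a_j^Td>0$ for all $j\in T\cup\{k\}$. For all small $\tau\ge0$ the points $x+\tau d$ lie in $E$, and so in the same component. This contradicts the choice of $x$. *q.e.d.*

For convex systems we can describe the convex hull of $E$. A norm is called *monotone* if $0\le u\le v$ implies $\|u\|\le\|v\|$, as is the case for every scaled $l_p$ norm.

**Theorem 3** *Let the $c_i$ be convex and continuously differentiable. Suppose that (1.1) is infeasible, and that any $n$ or fewer constraints are strictly consistent. Then $E$ is the set of terminal points, and it contains every minimizer of every monotone norm of $c^+$. Its convex hull is an $n$-dimensional polytope, all of whose vertices are scale-free. In particular there are at least $n+1$ scale-free points.*

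**Proof** For each set $S$ of $n$ constraints, fix a point $z_S$ at which they are all negative. Let $C$ be the convex hull of these points. Convexity gives

$$a_j(x)^T(z_S-x)<0\qquad\text{if } j\in S\text{ and }c_j(x)\ge0. \tag{4.1}$$

Hence every point of $E$ is regular, and $E$ is the set of terminal points by Lemma 8. If $x\notin E$, some direction $d$ strictly reduces all violated and active constraints. Then $c^+(x+\tau d)\le(1-\gamma\tau)c^+(x)$ for some $\gamma>0$ and all small $\tau>0$. So $x$ minimizes no monotone norm.

Next we show that $E\subset C$, so that $E$ is compact. If $x\in E\setminus C$, there is $v$ with $v^T(z-x)>0$ for all $z\in C$. The gradients of a circuit in $V\cup A$ generate $\mathbb R^n$ as a cone. So $v$ is a non-negative combination of $n$ of them, which contradicts (4.1).

To see that $E$ has an interior point, let $x$ minimize $\max_ic_i$ over $C$. The minimum is positive. So there is $g$ in $G=\operatorname{conv}\{a_i(x)\mid i\in V\}$ with $g^T(z-x)\ge0$ for all $z\in C$. If $0\notin G$, the first point of $G$ on the segment from $0$ to $g$ is a positive multiple of $g$ on the boundary of $G$. It is a convex combination of at most $n$ violated gradients, again contradicting (4.1). Hence $V$ contains a circuit. This has $n+1$ members, so $x$ is interior to $E$.

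Now let $x$ be an extreme point of $\operatorname{conv}E$, so that $x\in E$. If it is not scale-free, take $T$ from Lemma 8 and a vector $u\ne0$ orthogonal to the $a_j$, $j\in T$. By convexity $c_j(x\pm\tau u)\ge0$ for $j\in T$. So $x\pm\tau u\in E$ for small $\tau$, which is impossible.

Finally we show that there are only finitely many scale-free points. Let $x$ and $y$ be two with the same violated set $V$, and let $i\in V$. By (1.3) and convexity, both minimize $c_i$ over the same set, so $c_i(y)=c_i(x)$. Take a circuit $S\subset A(x)\cup\{i\}$ at $x$. Then

$$a_j(x)^T(y-x)\le c_j(y)-c_j(x)\le0,\qquad j\in S.$$

These gradients generate $\mathbb R^n$ as a cone, so $y=x$. *q.e.d.*

We turn to the largest possible number of scale-free points. A linear system is in *general position* if any $n$ gradients are independent and no $n+1$ constraints are active at one point.

**Theorem 4** *An infeasible linear system in general position has at most $\frac2n\binom m{n-1}$ scale-free points. For each fixed $n\ge2$, the order $m^{n-1}$ is attained.*

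**Proof** Let $x$ be scale-free. General position forces $|A|=n$, with all coefficients in (1.3) positive. For $j\in A$, consider the line on which the other $n-1$ members of $A$ are active, directed so that $c_j$ decreases. By (1.3), every constraint violated at $x$ increases along this line. Hence $x$ is the first point of the line at which all the decreasing constraints hold. Thus each scale-free point accounts for $n$ directed lines, and no directed line is used twice. There are $2\binom m{n-1}$ such lines, which gives the bound.

For the construction, take an integer $r\ge1$. For $j=1,\dots,n$, let $p_j=(2j-n-1)(r+1)$, and let $I_j$ be the set of integers within $r$ of $p_j$. These sets are disjoint, and $\sum p_j=0$. Put $\gamma(u)=(1,u,\dots,u^{n-2},u^n)^T$, and take the $n(2r+1)$ constraints

$$1+(-1)^j\gamma(u+\epsilon)^Tx\le0,\qquad u\in I_j,\quad j=1,\dots,n.$$

We have the Vandermonde-type identity

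$$\det[\gamma(u_1),\dots,\gamma(u_n)]=(u_1+\dots+u_n)\prod_{l<j}(u_j-u_l). \tag{4.2}$$

So any $n$ gradients are independent when $0<\epsilon<1/n$.

Choose $u_j\in I_j$ with $\sum u_j=0$. There are at least $(2\lfloor r/(n-1)\rfloor+1)^{n-1}$ such choices. Divided differences give

$$\sum_j\gamma(u_j)\Big/\prod_{l\ne j}(u_j-u_l)=0,$$

and the coefficients alternate in sign. Hence at $\epsilon=0$ the $n$ chosen gradients have rank $n-1$ and satisfy a relation with positive coefficients $y_j$. By (4.2), no other gradient $a_i$ lies in their span.

For $\epsilon>0$, write $a_i=\sum_j\mu_ja_j$ in terms of the chosen gradients. As $\epsilon\to0$ we must have $\|\mu\|\to\infty$, and every limit of $\mu/\|\mu\|$ is $\pm y/\|y\|$. So for small $\epsilon$, either all $\mu_j<0$ or all $\mu_j>1$. At the point where the chosen constraints are active, $c_i=1-\sum\mu_j$. Thus constraint $i$ is violated and satisfies (1.3) in the first case, and is strictly satisfied in the second. Each choice therefore gives a different scale-free point.

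For the choice $u_j=p_j$ and the constraint $u=p_1-1$, Cramer's rule and (4.2) give $\mu_1<0$. So the first case occurs, and the relation $a_i-\sum\mu_ja_j=0$ shows that the system is infeasible. Other values of $m$ are obtained by adding generic constraints that are strictly satisfied at all these points. A small change in the constant terms then gives general position without affecting the conclusions. *q.e.d.*

## 5 Discussion

For linear systems, including the linearizations of (1.1), a scale-free point can be found by pivoting. After removing redundant variables, choose coordinates so that $n$ of the constraints read $x_j\ge0$, and start from this basis. Apply the lexicographic dual simplex method, but do not stop when an infeasible row has no pivot. Continue as long as some violated constraint is consistent with the current basis. Each pivot increases $x$ lexicographically, so the process ends. Every violated constraint is then inconsistent with the basis, and Farkas' lemma gives (1.3). We claim no polynomial bound on the number of pivots.

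We have allowed every constraint to be relaxed, whereas the algorithm of [8] never relaxes simple bounds or other linear constraints. Under the assumptions of Theorem 1, additional constraints of this kind do no harm if they hold throughout the ball in part (B). In general they change the problem completely.

**Theorem 5** *Given a rational linear system that includes two designated simple bounds on one variable, it is NP-complete to decide whether some scale-free point satisfies both bounds.*

**Proof** For membership in NP, guess $V$ and $A$. Both (1.3) and the existence of a point with these sets can be checked by linear programming. By duality, a point is scale-free exactly when it minimizes each violated constraint over the polyhedron $Q$ defined by the constraints that it satisfies.

Take an instance of satisfiability with $q\ge1$ non-empty clauses, and write its literals as $\pm s_j$. Use the constraints

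$$s_j\ge1,\qquad -s_j\ge1,\qquad u_k\ge\ell\ \text{ for each literal }\ell\text{ of clause }k,$$

$$z\ge\sum_ku_k,\qquad z\le-1,\qquad z\ge q+1,$$

together with the designated bounds $0\le z\le q$.

Suppose that a scale-free point satisfies the bounds. It violates both $z\le-1$ and $z\ge q+1$, so $z$ is constant on $Q$. Only the upper bound prevents $z$ from increasing, so this constant is $q$. At most one constraint of each pair $\pm s_j\ge1$ is used in $Q$. Choose $s_j\in\{-1,1\}$ to satisfy it. Let $u_k$ be the largest literal of clause $k$, and let $z=\max(0,\sum u_k)$. This point lies in $Q$. Hence $z=q$, and every clause is satisfied.

Conversely, take a satisfying assignment $s$, with all $u_k=1$ and $z=q$. On the resulting $Q$ every true literal is at least 1, so $z=q$ throughout. The violated member of each pair is also minimized. The point is therefore scale-free. *q.e.d.*

The gap condition is sufficient for existence but not necessary, and it is a real restriction. HIMMELBD has solutions as well as infeasible terminal points, so by Lemma 6 it does not satisfy the condition. The Example shows that some hypothesis is needed even for convex quadratic constraints.

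Independence of scaling also has a price. The points in Theorem 1(A) make one violation as large as efficiency permits, so they need not have a small residual. Their value is that they give a diagnosis of infeasibility that no change of units can alter. In the setting of Theorem 3, the scale-free points also enclose all the answers that other scalings could give. Our results do not say that the filter algorithm of [8] converges to a scale-free point, and a practical rule for updating $J$ that has this property remains to be found.
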